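# Reweighted extrapolated fixed-point methods and the oracle complexity of strongly convex optimization with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many operator evaluations are needed to minimize a strongly convex smooth function over the common fixed points of $m$ cutters in a Hilbert space. Fix the scale of the problem, and suppose that the cutters and the family of their fixed-point sets are linearly regular, with constants $\kappa$ and $\gamma$, respectively. We give a randomized method that knows neither constant and reaches root-mean-square distance $\varepsilon$ from the solution with
$$O\big(m(\gamma/\varepsilon)^{2/3}(1+\ln\kappa)^{4/3}+(\kappa\gamma/\varepsilon)^2\big)$$
evaluations. For $\kappa\ge3$, $\gamma\ge4$, small $\varepsilon$ and large dimension, this is optimal among all randomized methods, apart from the factor in $\ln\kappa$. Thus, for large $m$, the optimal error after $K$ sweeps has order $K^{-3/2}$, whereas the usual estimates give $K^{-1/2}$. For firmly nonexpansive operators we need no regularity. Given bounds on the scale, a second method makes all residuals and the objective excess $O(\varepsilon)$ with $O(\ln^2m\,(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-2}))$ expected evaluations, in place of the standard $O(m\varepsilon^{-2})$. In large dimension, this is optimal up to the factor $\ln^2m$ when $m\ge\varepsilon^{-8/3}$.

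**Keywords:** common fixed point; cutter; extrapolated method; oracle complexity; randomized method; strong convexity

**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C25, 90C60

## 1. Introduction

Let $\mathcal H$ be a nontrivial real Hilbert space and let $m\ge2$. We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i \tag{1.1}$$
under two standing assumptions:

(A1) $f:\mathcal H\to\mathbb R$ is $\eta$-strongly convex and $L$-smooth.

(A2) $T_1,\dots,T_m:\mathcal H\to\mathcal H$ are cutters and $C\neq\emptyset$.

We write $x^*$ for the unique solution. Fixed-point methods are intended for problems in which each $T_i$ is cheap and $m$ is large. We therefore count evaluations of single operators, and we call $m$ evaluations a *sweep*. Our question is how many sweeps are necessary.

### 1.1. Related works

Bauschke [1] and Yamada [2] treated nonexpansive operators by alternating one operator with a short gradient step. Iiduka and Yamada [3] introduced conjugate gradient directions to speed up this iteration. For the feasibility problem, Cegielski and Censor [4] moved from $x$ towards $S_mx$, where $S_i:=T_i\cdots T_1$ and $S_0:=Id$, with the extrapolation stepsize
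$$\sigma(x)=\frac12+\frac{\sum_{i=1}^m\|S_ix-S_{i-1}x\|^2}{2\|S_mx-x\|^2}. \tag{1.2}$$
Prangprakhon and Nimana [5] combined the two devices. Rakjarungkiat and Nimana [6], whose paper is our starting point, clipped the search direction and obtained strong convergence for (1.1) without a boundedness assumption. Their theorem gives no rate.

Rates are available under error bounds. Extrapolated feasibility methods converge linearly under linear regularity [7], but they do not select $x^*$. Barros et al. [8] gave rates for Halpern iterations built from projections. Nedić and Necoara [9] analyzed gradient steps combined with random feasibility steps. Their bound involves a mean-square regularity constant, which can be proportional to $m$ under uniform sampling. It then gives a distance of order $K^{-1/2}$ after $K$ sweeps. Madariaga [10] proved convergence of a stochastic Haugazeau method for cutters. Without error bounds, the standard Fejér estimate makes all residuals $\|T_ix-x\|$ at most $\varepsilon$ in $O(m\varepsilon^{-2})$ evaluations. We know of no better published bound for general firmly nonexpansive operators.

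The closest work concerns convex functions. Carmon et al. [11] and Asi et al. [12] showed that minimizing the maximum of $m$ convex Lipschitz functions takes $m\varepsilon^{-2/3}+\varepsilon^{-2}$ evaluations, up to logarithmic factors. The exponent $2/3$ comes from there, and their results cover feasibility problems with metric or subgradient projections. Their methods accelerate the minimization of a softmax of function values. A general cutter supplies no such values, and a firmly nonexpansive operator need not be a gradient.

### 1.2. Our contribution

We show that $\varepsilon^{-2/3}$ sweeps suffice, for large $m$, without any underlying function.

- For linearly regular cutters with linearly regular fixed-point sets, Theorem 2.3 gives the first bound in the abstract. The method needs only the constant $\eta$.
- For arbitrary firmly nonexpansive operators, Theorem 2.4 gives the second bound. This method needs bounds on the scale of the problem.
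- Theorem 2.5 gives lower bounds for all randomized methods in large dimension. They match the first bound for fixed $\kappa\ge3$ and all $\gamma\ge4$, and the second, up to $\ln^2m$, for large $m$.

The mechanism is elementary. We produce $K$ points, and reweighting ensures that each constraint is seriously violated at only a few of them. The stepsize (1.2) keeps typical consecutive points within $O(K^{-1/2})$ of each other. A serious violation therefore has size $O(K^{-1/2})$, and averaging divides it by $K$.

Several ingredients are borrowed. Reweighting violated constraints goes back to Lawson [13] and Clarkson [14], and an exponent $1/3$ arises from reweighting in Christiano et al. [15]. Our quadratic lower bounds follow Haugazeau [16] and Drusvyatskiy et al. [17]. Lemma 4.1 adapts the computation behind Baillon's ergodic theorem [18], and the random depths in Algorithm 2 resemble the multilevel sampling in [12]. The lower bounds adapt the chains of [11] and [19].

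Section 2 states the methods and theorems, and Sections 3–5 contain the proofs. Section 6 gives two consequences.

### 1.3. Mathematical preliminaries

Put
$$A_i:=Id-T_i,\qquad F:=2f/\eta,\qquad h:=\nabla f/\eta,\qquad F^*:=F(x^*).$$
The letter $c$ denotes positive absolute constants, which may change between occurrences.

An operator $T$ is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. We use the following standard facts; see [20, 21].

**Fact 1.1.**

(i) $F(x)\ge F(z)+2\langle h(z),x-z\rangle+\|x-z\|^2$ for all $x,z$.

(ii) $C$ is closed and convex, and $\langle h(x^*),x-x^*\rangle\ge0$ for $x\in C$.

(iii) $\|x-z\|^2\ge\|x-T_iz\|^2+\|A_iz\|^2$ for $x\in C$ and $z\in\mathcal H$.

(iv) $T_i$ is firmly nonexpansive if and only if $\langle A_ix-A_iz,x-z\rangle\ge\|A_ix-A_iz\|^2$ for all $x,z$. Such an operator is a cutter.

A pair $(z,v)\in\mathcal H\times\mathbb R$ is a *certificate*, with center $z$ and value $v$, if
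$$F(x)\ge v+\|x-z\|^2\quad\text{for all }x\in C.$$
In particular,
$$\|z-x^*\|^2\le F^*-v. \tag{1.3}$$
By Fact 1.1(i), every starting point $x^0$ gives the certificate
$$(z^0,v^0):=\big(x^0-h(x^0),\;F(x^0)-\|h(x^0)\|^2\big).$$

Let $R:=\sqrt{F^*-v^0}$, and let $\mathbb B$ be the closed ball with center $x^*$ and radius $R$. Let $G$ be any upper bound for $\|h\|$ on $\mathbb B$. Strong monotonicity of $h$ gives $G\ge R$. For $f=\frac12\|\cdot-x^0\|^2$, we have $R=\operatorname{dist}(x^0,C)$ and may take $G=2R$.

## 2. Algorithms and their convergence

We use two operations on certificates. The first is the gradient step
$$\operatorname{Grad}(z,v):=\big(z-\alpha h(z),\;v+\alpha(F(z)-v)-\alpha^2\|h(z)\|^2\big),$$
where $\alpha\in[0,1]$ maximizes the second component. The second is defined for finitely many certificates by
$$\operatorname{Merge}\{(z_j,v_j)\}_j:=(z,q(z)),\qquad q(x):=\max_j\big(v_j+\|x-z_j\|^2\big),$$
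where $z$ minimizes $q$. Neither operation evaluates any $T_i$.

---

**Algorithm 1: Reweighted extrapolated method for cutters**

**Initialization:** Set $(z,v):=(z^0,v^0)$.

**Epoch** ($K=1,2,4,\dots$): Set $w_i:=1$ for all $i$. For $l=1,\dots,K$, perform a *stage* consisting of Steps 1–3.

**Step 1.** Set $(a_l,v_l):=(z,v)$ and $p_i:=w_i/\sum_jw_j$.

**Step 2.** Repeat $m$ times: compute $(y,u):=\operatorname{Grad}(z,v)$, draw $i$ according to $p$, and set
$$(z,v):=\operatorname{Merge}\big\{(T_iy,\;u+\|A_iy\|^2),\;(a_l,v_l)\big\}.$$

**Step 3.** Choose $y_l$ uniformly and independently among the $m$ points $y$ of Step 2. Compute $r_{i,l}:=\|A_iy_l\|$ for all $i$, and $\rho_l^2:=\sum_ip_ir_{i,l}^2$. If $\rho_l>0$, set
$$w_i:=w_i\Big(1+\frac{\ln m}{K}\,\frac{r_{i,l}^2}{\rho_l^2}\Big)\quad\text{for all }i.$$

**Output of the epoch:** $z^K:=z$.

---

**Remark 2.1.** (i) Merging $(a,v)$ and $(a',v')$, with $a\ne a'$, gives the center $a+\sigma(a'-a)$. Here $\sigma$ is
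$$\frac12+\frac{v'-v}{2\|a'-a\|^2}$$
truncated to $[0,1]$. In the absence of gradient steps, this expression has the form (1.2). It is used here to control the displacement within a stage.

(ii) Computing $z^K$ takes fewer than $4mK$ operator evaluations in total, and no more evaluations of $f$ and $\nabla f$. The method stores $m$ weights and a fixed number of vectors, since the position of $y_l$ can be drawn in advance.

**Assumption 2.2.**

(H1) There are $\kappa\ge1$ and convex $1$-Lipschitz functions $d_i:\mathcal H\to[0,\infty)$ such that $d_i(x)\le\kappa\|A_ix\|$ on $\mathbb B$.

(H2) There is $\gamma\ge1$ such that $\operatorname{dist}(x,C)\le\gamma\max_id_i(x)$ on $\mathbb B$.

For $d_i=\operatorname{dist}(\cdot,\operatorname{Fix}T_i)$, these are linear regularity of the operators and of the sets on $\mathbb B$. A subgradient projection for a convex $1$-Lipschitz function $g_i$ satisfies (H1) with $d_i=\max\{g_i,0\}$ and $\kappa=1$.

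Put
$$\lambda:=1+\ln\kappa,\qquad \theta_K:=\frac{\kappa}{\sqrt{mK}}+\frac{\lambda^2}{K^{3/2}}.$$
We also use an average $\bar y^K$ of some of the points $y_l$ of an epoch. It is defined in (3.4) and requires no further evaluations.

**Theorem 2.3.** *Assume (A1) and (A2), and run Algorithm 1.*

*(i) If every $A_i$ is demiclosed at $0$, then $z^K\to x^*$ strongly, almost surely.*

*(ii) Under (H1),*
$$\mathbb E\max_id_i(\bar y^K)\le cR\theta_K,\qquad \mathbb EF(\bar y^K)\le F^*+cGR\theta_K.$$

*(iii) Under (H1) and (H2),*
$$\big(\mathbb E\|z^K-x^*\|^2\big)^{1/2}\le c\gamma G\theta_K,$$
*and (ii) also holds with $R$ replaced by $\gamma G\theta_K$. For $0<\varepsilon\le G$, root-mean-square distance $\varepsilon$ is therefore reached within*
$$c\Big[m\Big(\frac{\lambda^2\gamma G}{\varepsilon}\Big)^{2/3}+\Big(\frac{\kappa\gamma G}{\varepsilon}\Big)^2\Big] \tag{2.1}$$
*operator evaluations.*

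Without (H1), a small residual does not imply that a point is near a fixed point. Averaging is then dangerous, because sets of approximate fixed points need not be convex. For firmly nonexpansive operators, we overcome this by following short orbits. Put
$$r_i^j(y):=\max\Big\{\Big(\sum_{t<j}\|A_iT_i^ty\|^2\Big)^{1/2},\;\frac12\max_{t\le j}\|T_i^ty-y\|\Big\},$$
where $t$ starts at $0$. This quantity is nondecreasing in $j$, and $r_i^1(y)=\|A_iy\|$.

---

**Algorithm 2: Reweighted extrapolated method for firmly nonexpansive operators**

**Initialization:** Take a certificate $(z,v)$ with $v\ge v^0$, the bound $G$, a bound $\hat R\ge\sqrt{F^*-v}$, and $\varepsilon\in(0,\hat R]$. Set
$$k:=\big\lfloor\min\{m^{1/4},(\hat R/\varepsilon)^{2/3}\}\big\rfloor,\quad D:=\frac{\varepsilon k^{3/2}}{24},\quad b:=\frac D{\sqrt m},\quad \ell:=\lceil4\ln m+21\rceil.$$
A *depth* is a fresh random $J\in\{1,\dots,k\}$ with $\mathbb P(J\ge j)=1/j$ for $1\le j\le k$.

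**Epoch:** Set $w_i:=1$ for all $i$. Perform $k$ *blocks* of $\ell$ *stages* each. A stage consists of Steps 1 and 2. The certificates held at the start of the current epoch and of the current block are the two *anchors*.

**Step 1.** Set $p_i:=w_i/\sum_jw_j$. Repeat $m$ times: compute $(y,u):=\operatorname{Grad}(z,v)$, and draw $i$ according to $p$ and a depth $J$. Let $(z,v)$ be the merge of the two anchors and of
$$\Big(T_i^ty,\;u+\sum_{t'<t}\|A_iT_i^{t'}y\|^2\Big),\qquad t=0,\dots,J.$$

**Step 2.** Choose the point $y_l$ of this stage uniformly and independently among these $m$ points $y$. Draw a depth $J$, and double every $w_i$ for which $r_i^J(y_l)>b$.

**End of the epoch:** Select the $\lceil k/2\rceil$ blocks in which $v$ increased least. Let $\bar y$ be the average of their points $y_l$. Return $\bar y$ if
$$\max_i\|A_i\bar y\|\le\varepsilon\quad\text{and}\quad F(\bar y)\le v+G\varepsilon. \tag{2.2}$$
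Otherwise, start another epoch.

---

**Theorem 2.4.** *Assume (A1) and (A2), and let every $T_i$ be firmly nonexpansive.*

*(i) Algorithm 2 stops almost surely. Its output satisfies $\max_i\|A_i\bar y\|\le\varepsilon$ and $F(\bar y)\le F^*+G\varepsilon$. The expected number of operator evaluations is at most*
$$c\ln^2m\,\Big[m\Big(\frac{\hat R}\varepsilon\Big)^{2/3}+\sqrt m\Big(\frac{\hat R}\varepsilon\Big)^2\Big]. \tag{2.3}$$

*(ii) Suppose also that $\operatorname{dist}(x,C)\le\gamma\max_i\|A_ix\|$ on $\mathbb B$, for a known $\gamma\ge1$. For $0<\varepsilon\le G$, restarts of Algorithm 2 give a point within distance $\varepsilon$ of $x^*$. Their expected cost is bounded by (2.3) with $\gamma G$ in place of $\hat R$.*

For the lower bounds, a *method* knows $f$, $m$ and all constants. It makes at most $N$ adaptive, possibly randomized queries $(i,x)\mapsto T_ix$ and then returns an arbitrary point.

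**Theorem 2.5.** *Let $m\ge2$ and $0<\varepsilon\le1/32$. Consider instances of (1.1) in Euclidean spaces of sufficiently large dimension, with $f=\frac12\|\cdot-x^0\|^2$ and $\operatorname{dist}(x^0,C)\le\sqrt2$. Take $d_i=\operatorname{dist}(\cdot,\operatorname{Fix}T_i)$. A method that succeeds with probability at least $2/3$ on every instance of the stated class needs:*

*(i) $N\ge c\,m(\gamma/\varepsilon)^{2/3}$ to come within $\varepsilon$ of $x^*$, for metric projections satisfying (H2) with a given $\gamma\ge3$;*

*(ii) $N\ge c\,m\varepsilon^{-2/3}$ to achieve $\max_i\|A_ix\|\le\varepsilon$, for metric projections;*

*(iii) $N\ge c(\kappa\gamma/\varepsilon)^2$ to come within $\varepsilon$ of $x^*$, for cutters satisfying (H1) and (H2) with given $\kappa\ge3$ and $\gamma\ge4$.*

These instances admit $G=3$, and other scales follow by dilation. Markov's inequality converts mean-square errors and expected costs to the model of Theorem 2.5. Hence (2.1) is optimal up to $\lambda^{4/3}$ when $\kappa\ge3$ and $\gamma\ge4$. Likewise, (2.3) is optimal up to $\ln^2m$ when $m\ge(\hat R/\varepsilon)^{8/3}$.

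## 3. Proof of Theorem 2.3

We first show that both algorithms generate certificates with nondecreasing values. By (1.3), all their centers then lie in $\mathbb B$.

**Lemma 3.1.** *Let $(z,v)$ be a certificate with $v\ge v^0$.*

*(i) The pair $(y,u)=\operatorname{Grad}(z,v)$ is a certificate with $u\ge v$. With $s:=\sqrt{u-v}$, we have $\|y-z\|\le s$ and $F(y)\le u+4Gs$.*

*(ii) The pair $(T_iz,v+\|A_iz\|^2)$ is a certificate.*

*(iii) The merge $(z',v')$ of certificates $(z_j,v_j)$ is a certificate, and $\|z'-z_j\|^2\le v'-v_j$ for all $j$.*

*(iv) For every $x$, we have $F(x)\ge F^*-2G\operatorname{dist}(x,C)$.*

*Proof.* (i) Combine the certificate inequality and Fact 1.1(i) with weights $1-\alpha$ and $\alpha$, and complete the square. This shows that $(y,u)$ is a certificate. Comparison with $\alpha=0$ gives $u\ge v$. There are three cases.

- If $\alpha=0$, then $F(z)\le v$ and $s=0$.
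- If $0<\alpha<1$, then $F(z)-v=2\alpha\|h(z)\|^2$ and $s=\alpha\|h(z)\|$.
- If $\alpha=1$, then $F(z)-v\ge2\|h(z)\|^2$. Thus $s\ge\|h(z)\|$ and $F(z)=u+\|h(z)\|^2$.

In each case, $\|y-z\|\le s$ and $F(z)\le u+2Gs$. Finally, $F$ is $2G$-Lipschitz on $\mathbb B$.

(ii) This follows from Fact 1.1(iii).

(iii) The function $q-\|\cdot\|^2$ is a maximum of affine functions. Hence $F(x)\ge q(x)\ge q(z')+\|x-z'\|^2$ on $C$. The other assertion follows from $v'=q(z')$.

(iv) By Fact 1.1(i) and (ii), $F(x)\ge F^*+2\langle h(x^*),x-P_Cx\rangle$. $\square$

Suppose that $(a,v_a)$ is the current certificate or took part in the last merge. By (i) and (iii), the next gradient step $(y,u)$ satisfies
$$\|y-a\|^2\le2(u-v_a). \tag{3.1}$$

Now fix an epoch of Algorithm 1 and condition on its history up to the start. Let $(a_{K+1},v_{K+1})$ be its last certificate, and put
$$R_1^2:=F^*-v_1,\qquad e_l:=v_{l+1}-v_l.$$
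Let $s_l$ be the quantity $s$ of the gradient step that produced $y_l$. Define
$$\omega_l:=e_l+m(\rho_l^2+s_l^2),\qquad \Delta^2:=\frac1K\sum_{l=1}^K\omega_l.$$

Each repetition in Step 2 raises the value by at least $s^2+\|A_iy\|^2$. Since $i$ has distribution $p$ and $y_l$ is chosen uniformly, $\mathbb E\,m(\rho_l^2+s_l^2)\le\mathbb Ee_l$. Consequently,
$$\mathbb E\sum_l\omega_l\le2\,\mathbb E(v_{K+1}-v_1)\le2R_1^2,\qquad \mathbb E\Delta\le R_1\sqrt{2/K}. \tag{3.2}$$
Lemma 3.1(iii) and (3.1) give
$$\|a_{l+1}-a_l\|^2\le e_l,\qquad\|y_l-a_l\|^2\le2e_l. \tag{3.3}$$

Call $l$ *calm* if
$$\sum_{j=l}^{l'}\omega_j\le4\Delta^2(l'-l+1)\quad\text{for all }l'\in\{l,\dots,K\}.$$
Scanning from the left covers the other indices by disjoint intervals on which the mean of $\omega$ exceeds $4\Delta^2$. These intervals have total length at most $K/4$. Thus the set $S$ of calm indices $l\le\lceil K/2\rceil$ has at least $K/4$ elements. We define
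$$\bar y^K:=\frac1{|S|}\sum_{l\in S}y_l. \tag{3.4}$$

The next estimate is the central one. It holds for every realization.

**Lemma 3.2.** *Assume (H1), and let $K\ge100\lambda$. Then*
$$\max_id_i(\bar y^K)\le c\Delta\Big(\frac\kappa{\sqrt m}+\frac{\lambda^2}K\Big).$$

*Proof.* If $\Delta=0$, all $r_{i,l}$ vanish and the claim is clear. Assume $\Delta>0$, and fix $i$.

Each stage multiplies the total weight by at most $1+(\ln m)/K$. Hence the final weight $w_i$ is at most $m^2$. Call $l$ *quiet* if $m\rho_l^2\le8\Delta^2$; calm indices are quiet. With $\zeta^2:=8K\Delta^2/(m\ln m)$, the update rule gives
$$\sum_{l\text{ quiet}}\ln\Big(1+\frac{r_{i,l}^2}{\zeta^2}\Big)\le2\ln m. \tag{3.5}$$

Put $b:=m^{1/8}\zeta$ if $\kappa\le m^{1/8}$, and $b:=\zeta$ otherwise. We draw three conclusions from (3.5).

- The quiet indices with $r_{i,l}\le\zeta$ satisfy $\sum r_{i,l}^2\le4\zeta^2\ln m$. Hence they satisfy $\sum r_{i,l}\le6K\Delta/\sqrt m$.
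- At most $3\ln m$ quiet indices have $r_{i,l}>\zeta$.
- At most $n:=\lfloor24\lambda\rfloor$ quiet indices have $r_{i,l}>b$. Indeed, their number is at most $8$ if $\kappa\le m^{1/8}$. Otherwise it is at most $2\log_2m\le24\ln\kappa$.

Let $l\in S$ satisfy $r_{i,l}>b$. Since $K\ge4n+3$, the indices $l,\dots,l+2n+1$ belong to the epoch. By calmness, at least $n+1$ of them are quiet. So one of them, $l'$, has $r_{i,l'}\le b$. By (3.3), the Cauchy–Schwarz inequality and calmness,
$$\|y_{l'}-y_l\|\le(1+\sqrt2)\sum_{j=l}^{l'}\sqrt{e_j}\le10(n+1)\Delta.$$
It follows that $d_i(y_l)\le\kappa b+10(n+1)\Delta$.

For all other $l\in S$, use $d_i(y_l)\le\kappa r_{i,l}$. Convexity yields
$$d_i(\bar y^K)\le\frac4K\Big(\frac{6\kappa K\Delta}{\sqrt m}+3\kappa b\ln m+10n(n+1)\Delta\Big).$$

It remains to bound the middle term. If $\kappa>m^{1/8}$, then $\ln m\le8\lambda\le K$, so
$$\frac{\kappa b\ln m}K=\sqrt8\,\Delta\kappa\sqrt{\frac{\ln m}{mK}}\le\sqrt8\,\Delta\frac\kappa{\sqrt m}.$$
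If $\kappa\le m^{1/8}$, then $\kappa^{1/2}m^{-1/8}\sqrt{\ln m}\le m^{-1/16}\sqrt{\ln m}\le2$. Therefore
$$\frac{\kappa b\ln m}K\le2\sqrt8\,\Delta\Big(\frac{\kappa}{K\sqrt m}\Big)^{1/2}\le\sqrt8\,\Delta\Big(\frac\kappa{\sqrt m}+\frac1K\Big).$$
This proves the lemma. $\square$

*Proof of Theorem 2.3.* (i) By the first inequality in (3.2), the sum of all $\omega_l$ over all epochs has expectation at most $2R^2$. Thus these numbers tend to zero almost surely.

Consider the points $y_1$ of successive epochs. They are bounded. The weights in a first stage are uniform, so $\sum_i\|A_iy_1\|^2=m\rho_1^2\to0$, and also $s_1\to0$. By demiclosedness, a weak cluster point $\hat y$ lies in $C$. Lemma 3.1(i) and weak lower semicontinuity give
$$F^*\le F(\hat y)\le\lim v\le F^*.$$
The assertion follows from (1.3).

(ii) Lemma 3.2 and (3.2) give
$$\mathbb E\max_id_i(\bar y^K)\le c\theta_KR_1 \tag{3.6}$$
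for $K\ge100\lambda$. For smaller $K$, we have $\theta_K\ge10^{-3}$ and $d_i(\bar y^K)\le\|\bar y^K-x^*\|\le R_1$, so (3.6) still holds.

Every $l\in S$ has $s_l\le2\Delta/\sqrt m$. Lemma 3.1(i), convexity and (3.2) therefore give
$$\mathbb E\big(F(\bar y^K)-v_{K+1}\big)\le cG\theta_KR_1. \tag{3.7}$$
Now use $R_1\le R$ and $v_{K+1}\le F^*$.

(iii) Combining (3.6), (3.7), (H2) and Lemma 3.1(iv), we get
$$\mathbb E(F^*-v_{K+1})\le c_0\gamma G\theta_KR_1$$
with an absolute constant $c_0\ge1$. Let $\Gamma_K$ be the unconditional expectation of $F^*-v$ after the epoch of length $K$. Jensen's inequality gives
$$\Gamma_{2K}\le c_0\gamma G\theta_{2K}\sqrt{\Gamma_K}.$$
We have $\theta_K\le3\theta_{2K}$ and $\sqrt{\Gamma_1}\le R\le G\le\gamma G\theta_1$. Induction therefore gives $\sqrt{\Gamma_K}\le3c_0\gamma G\theta_K$.

By (1.3), this is the distance estimate. It also gives $\mathbb ER_1\le c\gamma G\theta_K$ in (3.6) and (3.7). Finally, (2.1) follows from Remark 2.1(ii). $\square$

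## 4. Proof of Theorem 2.4

The following lemma replaces the convexity of $d_i$. Its main error term decreases with the length of the orbit.

**Lemma 4.1.** *Let $T_i$ be firmly nonexpansive, and suppose that $r_i^j(y)\le b$. For every $x$, the vector $g:=A_ix$ satisfies*
$$\langle g,x-y\rangle\ge\frac12\|g\|^2-2b\|g\|-\frac{2b\|x-y\|+\frac32b^2}{j}.$$

*Proof.* Put $z_t:=T_i^ty$ and $g_t:=A_iz_t=z_t-z_{t+1}$. Fact 1.1(iv) and the inequality $\|g-g_t\|^2\ge\frac12\|g\|^2-\|g_t\|^2$ give
$$\langle g,x-z_t\rangle\ge\tfrac12\|g\|^2-\|g_t\|^2-\langle g_t,z_t-x\rangle.$$
The last terms telescope:
$$\sum_{t<j}\langle g_t,z_t-x\rangle=\tfrac12\Big(\|y-x\|^2-\|z_j-x\|^2+\sum_{t<j}\|g_t\|^2\Big)\le2b\|y-x\|+\tfrac12b^2.$$
Average over $t<j$, and use $\|z_t-y\|\le2b$. $\square$

**Lemma 4.2.** *Given the past, with probability at least $1/2$, an epoch of Algorithm 2 either raises $v$ by more than $D^2$ or satisfies (2.2).*

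*Proof.* Let $v_0$ be the value at the start of the epoch, and put
$$\varphi_i(y):=\mathbb P\big(r_i^J(y)>b\big),$$
where only the depth is random.

*Three likely events.* By Lemma 3.1(iii), the merge in Step 1 has value at least $u+r_i^J(y)^2$. Call a repetition *early* if $u-v_0\le D^2$. This is decided before $i$ and $J$ are drawn. Since $mb^2=D^2$, at most $m$ early repetitions have $r_i^J(y)>b$. Hence
$$\mathbb E\sum_{\text{early}}\;\sum_ip_i\varphi_i(y)\le m.$$
The quantities $s$ of Lemma 3.1(i) also satisfy $\sum_{\text{early}}s^2\le D^2$.

Call stage $l$ early if $y_l$ comes from an early repetition. Let $s_l$ be the corresponding $s$, and let $q_l$ be the total probability $p$ of the indices doubled in that stage. Uniform choice of $y_l$ gives
$$\mathbb E\sum_{l\text{ early}}q_l\le1,\qquad \mathbb E\sum_{l\text{ early}}s_l^2\le b^2.$$

Given $y_l$ and the past, the expected factor by which $1/w_i$ changes is $1-\varphi_i(y_l)/2\le e^{-\varphi_i(y_l)/2}$. Thus, at the end of the epoch,
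$$X_i:=w_i^{-1}\exp\Big(\frac12\sum_l\varphi_i(y_l)\Big)\quad\text{satisfies}\quad\mathbb EX_i\le1.$$
By Markov's inequality, with probability at least $5/8$,
$$\sum_{l\text{ early}}q_l\le8,\qquad\sum_{l\text{ early}}s_l^2\le8b^2,\qquad\max_iX_i\le8m. \tag{4.1}$$

Assume (4.1), and assume that $v$ rises by at most $D^2$. We prove (2.2). All stages are now early, so the total weight is at most $m\prod_l(1+q_l)\le me^8$. Consequently,
$$\sum_l\varphi_i(y_l)\le2\big(\ln(8m)+\ln m+8\big)<\ell\quad\text{for every }i. \tag{4.2}$$

*The residuals.* Let $S$ consist of the stages in the selected blocks, so that $|S|\ge k\ell/2$. In each selected block, the value rises by at most $2D^2/k$. By (3.1), two points $y_l$ of such a block are at distance at most $4D/\sqrt k$. Any two points $y_l$ of the epoch are at distance at most $3D$.

Put $\delta:=D/k^{3/2}=\varepsilon/24$. Since $m\ge k^4$,
$$b\le\delta,\qquad b\le D,\qquad bD/k\le\delta^2. \tag{4.3}$$

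Fix $i$, and call $l$ *bad* if $\|A_iy_l\|>b$. Then $\varphi_i(y_l)=1$. By (4.2), there are fewer than $\ell$ bad stages, so every block contains a stage that is not bad. For bad $l\in S$, let $y_l'$ be the point of such a stage in the same block. For other $l\in S$, put $y_l':=y_l$. Then
$$\Big\|\bar y-\frac1{|S|}\sum_{l\in S}y_l'\Big\|\le\frac2k\cdot\frac{4D}{\sqrt k}=8\delta.$$

Let $j_l\ge1$ be the largest $j\le k$ with $r_i^j(y_l')\le b$. If $l$ is not bad and $j_l<k$, then $\varphi_i(y_l)=1/(j_l+1)$. In all cases,
$$\frac1{j_l}\le2\varphi_i(y_l)+\frac1k.$$
By (4.2), the mean of $1/j_l$ over $S$ is therefore at most $5/k$.

Apply Lemma 4.1 with $x=\bar y$, $y=y_l'$ and $j=j_l$, and average over $S$. With $g=A_i\bar y$, (4.3) gives
$$\tfrac12\|g\|^2\le(8\delta+2b)\|g\|+\frac5k\big(6bD+\tfrac32b^2\big)\le10\delta\|g\|+38\delta^2.$$
Thus $\|g\|\le24\delta=\varepsilon$.

*The objective.* By (4.1), the mean of $s_l$ over $S$ is at most $(8b^2/|S|)^{1/2}\le b\le\delta$. Lemma 3.1(i) and convexity give $F(\bar y)\le v+4G\delta\le v+G\varepsilon$. $\square$

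*Proof of Theorem 2.4.* (i) The guarantees follow from (2.2) and $v\le F^*$. At most $\hat R^2/D^2$ epochs can raise $v$ by more than $D^2$. By Lemma 4.2, the expected number of epochs is at most
$$2\Big(1+\frac{\hat R^2}{D^2}\Big)\le\frac{c\hat R^2}{\varepsilon^2k^3}.$$
Since $\mathbb EJ\le1+\ln k$, an epoch has conditional expected cost at most
$$2mk\ell(1+\ln k)+m\le c\,mk\ln^2m.$$
Multiplying these bounds and using $k^{-2}\le4\big(m^{-1/2}+(\varepsilon/\hat R)^{4/3}\big)$ proves (2.3).

(ii) After a run with tolerance $\varepsilon'$, Lemma 3.1(iv) and (2.2) give
$$F^*-v\le2G\gamma\varepsilon'+G\varepsilon'\le3\gamma G\varepsilon'.$$
Start with $\hat R=G\ge R$. Run Algorithm 2 with $\varepsilon'=\hat R^2/(12\gamma G)$, keep the final certificate, and halve $\hat R$. This preserves $F^*-v\le\hat R^2$. Once $\hat R\le\varepsilon$, the center is within $\varepsilon$ of $x^*$ by (1.3). The ratios $\hat R/\varepsilon'=12\gamma G/\hat R$ double from run to run, so the costs sum geometrically. $\square$

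## 5. Proof of Theorem 2.5

The constructions hide $n$ directions in $Y:=(\mathbb R^B)^n$. Let $e_j$ be a uniformly random standard basis vector of the $j$th factor, independently for each $j$. In this section, $y_j:=\langle y,e_j\rangle$. If $\|y\|\le1$ and $y$ is independent of $e_j$, then
$$\mathbb P(|y_j|>s/2)\le\frac4{Bs^2}\qquad(s>0). \tag{5.1}$$
We call such an event a *guess*. Each proof involves at most $(N+1)n$ possible guesses. We take $B$ so large that their total probability is at most $1/8$.

It suffices to show that the method fails with probability at least $3/4$ on a random instance.

*Proof of (i).* Let $n=4n'$ be the largest multiple of $4$ strictly below $(\gamma/(4\varepsilon))^{2/3}$. Then $n$ is at least half of this number. Put $g:=\gamma/3$ and $s:=6g/n^3$, and note that $n^3\ge12g^2$.

Work in $\mathbb R\times Y$ with $x^0=(-1,0)$. With the convention $y_0:=ns$, define
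$$C_0:=\{(t,y):t\ge0,\ \|y\|\le1\},\qquad L_j:=\{(t,y):y_{j-1}-y_j\le s+t/g\}$$
for $1\le j\le n$. Choose $i_1$ uniformly in $\{1,\dots,m\}$, and choose $i_{j+1}$ uniformly among the indices other than $i_j$. Let $T_i$ be the projection onto
$$C_i:=C_0\cap\bigcap_{j:\,i_j=i}L_j.$$

To verify (H2), let $\delta:=\max_i\operatorname{dist}(x,C_i)$. The point $P_{C_0}x$ is within $\delta$ of $x$ and of every $C_i$. It violates each inequality defining $L_j$ by at most $\sqrt3\,\delta$. Raising $t$ by $\sqrt3\,g\delta$ makes it feasible, so $\operatorname{dist}(x,C)\le\gamma\delta$.

The solution is $x^*=(0,y^*)$, where $y^*:=\sum_j(n-j)se_j$. Indeed, this point is feasible, since $\|y^*\|^2\le12g^2/n^3\le1$. Every $(t,y)\in C$ has $y_j\ge y_j^*-jt/g$, and hence
$$\langle x^*-x^0,(t,y)-x^*\rangle\ge t\Big(1-\frac sg\sum_{j=1}^nj(n-j)\Big)\ge0.$$

Now run the method against a simulated oracle with a counter $p$, initially $0$. At a query $(i,x)$, the oracle increases $p$ by one if $p<n$ and $i=i_{p+1}$. It then returns the projection of $x$ onto
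$$C_0\cap\bigcap_{j\le p,\;i_j=i}L_j.$$
Until $p$ reaches $j$, the simulation does not depend on $e_j$. So (5.1) applies to every answer, and to the projection of the output onto $C_0$, for all $j>p$.

Suppose that no guess occurs. Then each answer lies in $L_j$ for all $j\ge p+2$. If $p<n$, we also have $i\ne i_{p+1}$, because consecutive labels differ. The answer therefore lies in $C_i$ and equals $T_ix$. By induction, the real and simulated runs coincide.

While the counter equals $j-1$, the label $i_j$ is uniform on at least $m-1$ indices, and it affects the answers only when it is queried. The probability that it is hit within $(m-1)/16$ further queries is at most $1/16$. Let $N\le(m-1)n'/32$. If the counter reaches $n'$, at least $n'/2$ of the first $n'$ waiting times are this short. By Markov's inequality, this has probability at most $1/8$.

Thus, with probability at least $3/4$, the projected output $(\hat t,\hat y)$ satisfies
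$$|\hat y_j|\le s/2\quad\text{for all }j\ge n'. \tag{5.2}$$
The coordinates $n'<j\le2n'$ then show that its distance from $x^*$ is at least
$$(n')^{3/2}s=\frac\gamma{4n^{3/2}}>\varepsilon.$$
Projection onto $C_0$ does not increase the distance from $x^*$. Hence a successful method needs $N>(m-1)n'/32$. $\square$

*Proof of (ii).* Delete the variable $t$ from the preceding construction, and take $x^0=0$. Let $n=4n'$ be the largest multiple of $4$ not exceeding $\varepsilon^{-2/3}$, and put $s:=n^{-3/2}\ge\varepsilon$. The point $y^*$ is feasible and has norm at most $1$.

The same simulation gives (5.2). Since $\hat y_0=4n's$, some $j\le n'$ satisfies $\hat y_{j-1}-\hat y_j\ge7s/2$. Thus
$$\operatorname{dist}(\hat y,C_{i_j})\ge\frac{5s}{2\sqrt2}>\varepsilon.$$
The unprojected output is at least as far from $C_{i_j}$. $\square$

*Proof of (iii).* Let $n$ be the largest even integer strictly below $(\kappa\gamma/(68\varepsilon))^2$. Put
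$$g:=\gamma/4,\qquad g':=\kappa/3,\qquad s:=\frac{gg'}{2n^2},\qquad\beta_j:=(2n-j)s.$$
Then $n\ge(gg')^2$. Work with points $x=(t,u,y)\in\mathbb R^2\times Y$ and $x^0=(-1,0,0)$. Define
$$Q:=\{\|y\|\le1\},\qquad L_j:=\{\beta_j-y_j\le u/g'\},$$
$$C_1:=Q\cap\bigcap_{j=1}^nL_j,\qquad C_2:=\{t\ge0,\ u\le t/g\}.$$

Let $T_i:=P_{C_2}$ for $i\ge2$. To define $T_1x$, write $P_Qx=(t,u,\tilde y)$, and let $j(x)$ be the smallest maximizer of $\beta_j-\tilde y_j$. Put
$$T_1x:=P_{Q\cap L_{j(x)}}x.$$
This is a cutter with fixed-point set $C_1$.

We verify (H1). If $r=\|A_1x\|$, then $P_Qx$ is within $r$ of both $x$ and $T_1x$. Its largest violation is therefore at most $\sqrt2\,r$. Raising $u$ by $\sqrt2\,g'r$ gives $\operatorname{dist}(x,C_1)\le\kappa r$.

For (H2), let $\delta:=\max_{i=1,2}\operatorname{dist}(x,C_i)$. The point $P_{C_1}x$ is within $2\delta$ of $C_2$. Raising its coordinate $t$ by $2\sqrt2\,g\delta$ gives $\operatorname{dist}(x,C)\le\gamma\delta$.

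The solution is $x^*=(0,0,\sum_j\beta_je_j)$. It is feasible because $\sum_j\beta_j^2\le(gg')^2/n\le1$. Every $x\in C$ has $y_j-\beta_j\ge-t/(gg')$, so
$$\langle x^*-x^0,x-x^*\rangle\ge t\Big(1-\frac{\sum_j\beta_j}{gg'}\Big)\ge0.$$

Let $N\le n/2$. Simulate the $q$th query by maximizing only over $j\le q$ in the definition of $T_1$. That query is then independent of $e_q,\dots,e_n$. If no guess occurs, $|\tilde y_j|\le s/2$ for $j\ge q$. Since $\beta_j-\beta_{j+1}=s$, the true smallest maximizer is at most $q$, and the two runs coincide.

In the absence of guesses, the output projected onto $Q$ also has $|\hat y_j|\le s/2$ for $j>n/2$. Its distance from $x^*$ is at least
$$\sqrt{\frac n2}\cdot\frac{ns}2=\frac{\kappa\gamma}{48\sqrt{2n}}>\varepsilon.$$
Hence a successful method needs $N>n/2$. $\square$

## 6. Some consequences

### 6.1. Minimizing a maximum of convex functions

Theorem 2.3 removes the logarithmic factors from the total evaluation count in [12, Theorem 4], in the following form. The resulting order is that of the lower bound in [11, Table 1].

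**Corollary 6.1.** *Let $g_1,\dots,g_m:\mathcal H\to\mathbb R$ be convex and $1$-Lipschitz, and put $g:=\max_ig_i$. Given $x^0$ and $0<\varepsilon\le\varrho/2$, one can compute $\bar x$ with*
$$\mathbb Eg(\bar x)\le\min_{\|x-x^0\|\le\varrho}g(x)+2\varepsilon,$$
*using $O\big(m(\varrho/\varepsilon)^{2/3}+(\varrho/\varepsilon)^2\big)$ evaluations of individual values and subgradients.*

*Proof.* In $\mathcal H\times\mathbb R$, put $d_i(x,t):=\max\{g_i(x)-t,0\}/\sqrt2$, and let $T_i$ be the corresponding subgradient projection. Then $C$ is the epigraph of $g$, and (H1) and (H2) hold with $\kappa=1$ and $\gamma=\sqrt2$.

Set $P:=\varrho^2/\varepsilon$, $t^0:=g(x^0)-P$ and $a:=(x^0,t^0)$. Run Algorithm 1 from $a$ with $f=\frac12\|\cdot-a\|^2$. Here $P/\sqrt2\le R\le P$ and $G=2R$. Writing $\bar y^K=(\bar x,\bar t)$, we have
$$g(\bar x)-t^0\le\|\bar y^K-a\|+\sqrt2\max_id_i(\bar y^K)\le R+\frac{F(\bar y^K)-R^2}{2R}+\sqrt2\max_id_i(\bar y^K).$$
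By Theorem 2.3(iii), the right side has expectation at most $R+cP\theta_K^2$.

If $\|x-x^0\|\le\varrho$, then $\beta:=g(x)-t^0\ge P/2$. Therefore $R\le\sqrt{\beta^2+\varrho^2}\le\beta+\varepsilon$. It suffices to take the first $K$ with $cP\theta_K^2\le\varepsilon$. $\square$

### 6.2. Support vector machine learning

Let $\|a_i\|\le1$ and $b_i\in\{-1,1\}$, and suppose that these data are separable through the origin with maximum margin $\mu$. Apply Algorithm 1 from $x^0=0$ to
$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }b_i\langle a_i,x\rangle\ge1,\quad i=1,\dots,m,$$
with projections onto the half-spaces. Then $R=1/\mu$, and (H1) holds with $\kappa=1$ and $d_i(x)=\max\{1-b_i\langle a_i,x\rangle,0\}$.

For $0<\varepsilon\le1$, Theorem 2.3(ii) gives
$$\mathbb E\max_id_i(\bar y^K)\le\varepsilon,\qquad\mathbb E\|\bar y^K\|^2\le(1+\varepsilon)\mu^{-2}$$
after $O\big(m(\varepsilon\mu)^{-2/3}+(\varepsilon\mu)^{-2}\big)$ accesses to single data points. No bound on $\gamma$ is needed.

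## 7. Conclusions

Under linear regularity with fixed $\kappa\ge3$ and any $\gamma\ge4$, we determined the dimension-free randomized complexity of (1.1) up to constant factors. For large $m$, the same exponent $2/3$ governs the number of sweeps for arbitrary firmly nonexpansive operators, up to the factor $\ln^2m$. The gain comes from combining the extrapolation stepsize with reweighting, and it uses no momentum.

We have not shown that the factor $\lambda^{4/3}$ in (2.1), or the factors $\sqrt m$ and $\ln^2m$ in (2.3), are necessary. Our upper bounds use randomization, so they give no rate for the deterministic method of [6].
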